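# Exact Minimax Risk of Data Fusion and Subsampling under One-Sided Mean Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Data fusion aims to strengthen a small reliable sample with a large unreliable one. We study linear regression in $d$ dimensions with $n$ clean target observations and a subsample of $r$ external observations. Every external response may carry a covariate-dependent mean shift, of average size at most $h$. The error bounds of Wang, Wang and Chen (2025) contain a bias of order $h$, and we determine how far it can be reduced. If the shifts may have either sign, its order cannot be improved. If they are nonnegative, the two samples together permit consistent estimation even when neither does alone. We derive the minimax rate and the exact asymptotic minimax risk, which shows that the external data are worth an explicit number of clean observations. For fixed $h$ and $n=O(d)$, the risk is asymptotic to $\max\{h/\sqrt n,\ h^2/(2\log(r/d))\}$. The lower bounds cover all covariate-based subsampling schemes, and uniform sampling attains them.

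## 1 Introduction

An external data source is often biased in a known direction and by an unknown amount. Recorded durations include delays, billed costs include surcharges, and sensor readings include local pollution. The excess may vary with the covariates, and no record need be free of it.

Wang, Wang and Chen (2025), henceforth WWC, describe a contaminated source by a mean-shift model and fuse a subsample of it with a clean target sample. Their Theorem 2 bounds the error by a weighted average of a target term and an external term, and the latter includes the mean absolute shift $h$. With the variance factors treated as constants and the best tuning, the bound on the squared error has order

$$\frac d{n+r}+\min\Big(\frac dn,\ h^2\Big). \tag{1}$$

Their Theorem 3 removes the bias, but it needs many unshifted observations and a growing gap between these and the outliers. When every response is shifted by an amount of constant size, their bounds give consistency only if $n/d\to\infty$. The target data then suffice alone.

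However, the shifts are nonnegative in that theorem and in all three simulation designs of WWC. Two of the designs shift every response, and one makes the shift depend on the covariates. The bound (1) makes no use of the sign.

We show that the sign decides whether (1) can be improved. Without it, (1) is the minimax rate. With it, the external data confine the coefficient to a convex set. This set can have diameter of order $h$ even for an infinite source, but a number of target observations that does not depend on $d$ suffices to search it. For fixed $h$, with $n\to\infty$, $n=O(d)$ and $r/d\to\infty$, we prove that the minimax risk is

$$\{1+o(1)\}\max\Big\{\frac h{\sqrt n},\ \frac{h^2}{2\log(r/d)}\Big\}.$$

This tends to zero, while (1) and the minimax risk of either sample alone do not.

Section 2 reviews earlier work and sets up the problem. Section 3 constructs an estimator and gives the minimax rate. Section 4 refines the estimator and gives the exact risk. Section 5 concludes, and the supplementary material contains the proofs.

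## 2 Data Fusion under One-Sided Contamination

### 2.1 Overview of Biased and Contaminated Sources

Rates of the form (1) are familiar when the bias of a source is bounded in size; see Chen, Zhang and Ye (2021). Li, Cai and Li (2022) obtained a term $h\sqrt{\log d/n}$ when the source is itself linear, with a coefficient within $\ell_1$ distance $h$ of the target coefficient. We assume neither linearity nor sparsity of the shifts. Inequalities on a regression function are known to give convex identified sets (Manski and Tamer, 2002). Charikar, Steinhardt and Valiant (2017) used a few trusted points to choose among candidates computed from untrusted data that contain a clean fraction.

For location models, Carpentier et al. (2021) derived minimax rates under one-sided mean shifts. Kotekal and Gao (2024) and Diakonikolas, Iakovidis, Kane and Liu (2026) treated shifts of either sign. These works also assume that some observations are unshifted.

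The closest regression result is that of Diakonikolas, Gao, Kane, Pensia and Xie (2026). For a single sample of size $N$ in which each response is corrupted with small probability $\epsilon$, they found the minimax error $\sqrt{d/N}+\epsilon/\sqrt{\log(e+N\epsilon^2/d)}$, up to constants. Our lower bound for the logarithmic term adapts their observation that the information lies in the tails of the projected covariates. We know of no earlier minimax result for the model below, in which the source need contain no clean observation.

### 2.2 Problem Setup & the Minimax Risk

The target and external data follow

$$y_t=x_t^\top\beta+\varepsilon_t\quad(t=1,\dots,n),\qquad y_e=x_e^\top\beta+\gamma_e+\varepsilon_e\quad(e=1,\dots,N).$$

Fix $H\ge1$ and let $0<h\le H$.

**Assumption 1.** The two samples are independent, each is i.i.d., and $\|\beta\|\le H$. All covariates are $N(0,I_d)$. The errors are independent of the covariates and shifts. The target errors are $N(0,1)$. The external errors have an unknown symmetric law with $\mathbb E|\varepsilon_e|\le H$.

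**Assumption 2.** The shifts satisfy $\gamma_e\ge0$ and $\mathbb E\gamma_e\le h$. Their dependence on $x_e$ is arbitrary.

A known covariance $\Sigma$ reduces to this case by whitening, with the error measured in the $\Sigma$-norm. Assumption 1 allows the heavy-tailed external errors considered by WWC.

A procedure sees the target sample and all external covariates. It chooses an index set $\mathcal S$ from the external covariates, possibly at random, with $\mathbb E|\mathcal S|\le r$. It then reads the responses in $\mathcal S$ and returns $\hat\beta$. We assume $1\le r\le N\le re^d$. This includes leverage-based Poisson sampling. Taking $r=N$ includes every estimator based on the full data, among them the target-guided and combined estimators of WWC.

Define

$$\mathcal R^+=\inf\ \sup\ \mathbb E\|\hat\beta-\beta\|^2,$$

where the infimum is over procedures and the supremum is over Assumptions 1 and 2. Define $\mathcal R^\pm$ in the same way, with Assumption 2 weakened to $\mathbb E|\gamma_e|\le h$.

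Throughout, we write

$$m=rh^2/d,\qquad \ell=\log m,\qquad \psi_\lambda(u)=\max\{-\lambda,\min(u,\lambda)\}.$$

The vector $g\sim N(0,I_d)$ is independent of the data, and $\mathbb E_g$ averages over $g$ alone. The constants $c,C,C_i,m_0$ and those implied by $\asymp$ depend only on $H$. A fraction with denominator zero is infinite.

## 3 Data Fusion with an Envelope

We first describe the estimator and then show that it attains the minimax rate.

### 3.1 The Envelope and the Resulting Estimator

The external regression function $f(x)=\mathbb E(y_e\mid x_e=x)$ lies above $x^\top\beta$ and has mean at most $h$. The set of all $b$ with $x^\top b\le f(x)$ for almost every $x$ therefore contains $\beta$ and has Gaussian width at most $h$.

We cannot estimate $f$, since it is arbitrary. It is enough, however, to find some function with mean about $h$ that rarely falls below $x^\top\beta$. We call such a function an envelope.

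We construct one by defensive forecasting (Vovk, Takemura and Shafer, 2005), with the multiplicative update of Cesa-Bianchi, Mansour and Stoltz (2007). Each candidate $b$ bets that the forecast is too low whenever it falls below $x^\top b$. One further player bets that it is too high, and the forecast balances the bets. The pilot estimator in Step 1 is a variant of regression depth (Rousseeuw and Hubert, 1999).

**Algorithm 1 (envelope fusion with $n_1\le n$ target observations).**

1. Draw a uniform subsample of size $r$ and split it into parts of sizes $r_1=\lceil r/2\rceil$ and $r_2=r-r_1$. From the first part compute
$$\check\beta\in\arg\min_{\|b\|\le H}\ \max_{\|v\|=1}\Big|\frac1{r_1}\sum_e\operatorname{sign}(v^\top x_e)\,\psi_{4H}(y_e-x_e^\top b)\Big|.$$
Subtract $x^\top\check\beta$ from every response in both samples, so that the coefficient becomes $\theta=\beta-\check\beta$.

2. Put $\kappa=h/\ell$, $\Lambda=h\ell$ and $\chi(u)=\min(1,u_+/\kappa)$. Let $\mathcal N$ be a smallest $(h/\ell^2)$-net of the ball $\{\|b\|\le C_1h\}$. For $b\in\mathcal N$ and an extra index $*$, define
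$$\phi_b(x,u)=\chi\{\min(x^\top b-4\kappa,\Lambda)-u\},\qquad \phi_*(x,u)=-\chi(u+\Lambda).$$
Give each $i\in\mathcal N\cup\{*\}$ the weight $W_1(i)=1$.

3. Go through the second part, $e=1,\dots,r_2$. For every $x$, let $f_e(x)$ be the smallest $u\in[-\Lambda,\Lambda]$ with $\sum_iW_e(i)\phi_i(x,u)=0$. Update
$$W_{e+1}(i)=W_e(i)\big[1+\kappa\ell^{-4}\,\phi_i\{x_e,f_e(x_e)\}\,\psi_{\ell^2}\{y_e-f_e(x_e)\}\big].$$

4. Put $\hat f=6\kappa+r_2^{-1}\sum_ef_e$ and $V(b)=\mathbb E_g\{g^\top b-\hat f(g)\}_+$. Let
$$K=\{b:\ \|b\|\le C_1h,\ V(b)\le h\ell^{11}/m\}.$$

5. Put $a=\min(\ell/2,h\sqrt{n_1})$. Let $\tilde\theta$ minimize the residual sum of squares of the $n_1$ target observations over a maximal $(C_2h/\sqrt a)$-separated subset of $K$. If $K$ is empty, take $\tilde\theta=0$. Return $\tilde\beta=\check\beta+\tilde\theta$.

The root in Step 3 exists because the sum is continuous in $u$, nonnegative at $-\Lambda$ and nonpositive at $\Lambda$.

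### 3.2 Theoretical Analysis

The first result says that $\hat f$ is an envelope.

**Proposition 1.** *Under Assumptions 1 and 2, let $m\ge m_0$ and condition on a pilot with $\|\theta\|\le C_1h$. With probability at least $1-10\ell^{-3}$,*

$$\mathbb E_g\hat f(g)\le(1+C/\ell)h\qquad\text{and}\qquad V(\theta)\le h\ell^{11}/m. \tag{2}$$

It follows that any subset of $K$ with at most $m/\ell^{11}$ points has Gaussian width $O(h)$. This leads to the minimax rate.

**Theorem 1.** *For all $n\ge0$, $d\ge1$ and $0<h\le H$,*

$$\mathcal R^\pm\asymp1\wedge\Big[\frac d{n+r}+\min\Big\{\frac dn,\ h^2\Big\}\Big],$$

$$\mathcal R^+\asymp1\wedge\Big[\frac d{n+r}+\min\Big\{\frac dn,\ h^2,\ \frac h{\sqrt n}+\frac{h^2}{\log(e+rh^2/d)}\Big\}\Big].$$

The first statement confirms that (1) is the correct order for shifts of either sign. The second contains a third entry in the minimum, which is useful only when both samples are present. With $n=0$, knowledge of the sign does not change the rate.

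The two parts of this entry have different causes. The term $h/\sqrt n$ remains even if the law of the external data is known, because many coefficients can produce the same law. The logarithmic term arises because a wrong coefficient may exceed the regression function only on a rare set of covariates.

## 4 Data Fusion with Target-guided Refinement

We now determine the leading constant. For $0<q<1$, put

$$\nu(q)=\frac{d^2q}{h^2},\qquad T(q)=\frac{d^2q^2}{h^2(1-q)},\qquad J(q)=\frac d2\log\frac1{1-q}.$$

Let $q_*$ be the largest $q$ with $T(q)\le n$ and $J(q)\le\ell$. Define $n_{\rm eff}=\nu(q_*)$, that is,

$$n_{\rm eff}=\min\bigg\{\frac{\sqrt{n^2+4nd^2/h^2}-n}{2},\ \ \frac{d^2}{h^2}\big(1-m^{-2/d}\big)\bigg\}. \tag{3}$$

### 4.1 The Refinement and the Estimator

Searching a separated set loses a constant factor. To avoid this loss, we smooth the envelope by the heat flow and let the target data drive its gradient. The device is the hedging strategy of sequential prediction (Cover, 1965; Abernethy, Frongillo and Wibisono, 2012). Eldan (2018) used a related stochastic analysis of Gaussian width. The added difficulty here is that the envelope fails on a rare set, and the data may drive the process into that set.

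Fix $0<\eta<1/2$, and let $\nu,T,J$ be the values of the three functions at $q=(1-\eta)q_*$. Put $\omega(s)=d/(\nu+s)$. Direct integration gives

$$\int_0^T\omega^2=h^2,\qquad\int_0^T\omega=2J,\qquad\frac{\omega(T)}{\omega(0)}=1-q\ge\eta. \tag{4}$$

Let $k=\lceil4/\eta^2\rceil$, and choose $0=s_0<\dots<s_k=T$ so that $\omega$ has integral $2J/k$ over each cell.

**Algorithm 2 (refinement).** If $n_{\rm eff}<\eta n$, return the target least-squares estimator. Otherwise split the target sample into parts of sizes $n_1=n_3=\lfloor\eta n/2\rfloor$ and $n_2=n-n_1-n_3$, and proceed as follows.

1. Run Algorithm 1 with the first part. Put $f(x)=(1+\eta/4)\{\hat f(x)-x^\top\tilde\theta\}_+$.

2. Let $w$ be the vector of residuals of the second part from the fit $\tilde\beta$. Put $Y_{n_2}=\sqrt{n_2}\sum_tw_tx_t/\|w\|$. Join $Y_0=0$ to $Y_{n_2}$ by an independent Brownian bridge.

3. Put $\sigma_s^2=\int_s^T\omega^2$ and $p(s,z)=h\,\mathbb E_gf\{(z+\sigma_sg)/h\}$. On $[0,s_{k-1}]$, solve
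$$dU_s=\omega(s)(dY_s-b_s\,ds),\qquad b_s=\nabla_zp(s,U_s),\qquad U_0=0.$$

4. For $1\le j<k$, let $\bar b_j$ be the average of $b_s$ over $[s_{j-1},s_j]$, and put
$$\hat\vartheta_j=\frac{(\nu+s_j)\bar b_j+Y_{n_2}-Y_{s_j}}{\nu+n_2}.$$

5. Project each $\hat\vartheta_j$ onto the ball of radius $\varrho=C_3h/\sqrt a$ about zero, and add $\tilde\beta$. Return the resulting candidate with the smallest residual sum of squares on the third part.

### 4.2 Theoretical Analysis

**Theorem 2.** *If $d\to\infty$, $nh^2\to\infty$ and $rh^2/d\to\infty$, with $h\le H$, then*

$$\mathcal R^+=\{1+o(1)\}\,\frac d{n+n_{\rm eff}}.$$

*Algorithm 2 attains this risk within a factor $(1+\eta)^3/(1-\eta)+o(1)$. The lower bound holds even if the external errors are known to be standard normal.*

No relation between $n$ and $d$ is assumed. The external data are thus worth $n_{\rm eff}$ clean observations. The formula simplifies when the target sample alone is far from sufficient.

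**Corollary 1.** *Under the conditions of Theorem 2, if also $h/\sqrt n+h^2/\ell=o(d/n)$, then*

$$\mathcal R^+=\{1+o(1)\}\max\Big\{\frac h{\sqrt n},\ \frac{h^2}{2\log(rh^2/d)}\Big\}.$$

*This applies in particular when $h$ is fixed and $n=O(d)$.*

These results have two consequences for subsampling. First, no choice of covariate-based sampling probabilities improves on uniform sampling in the worst case, even in the leading constant.

Second, the subsample has a saturation point. In the setting of Corollary 1, further external responses have no first-order value once $\log(rh^2/d)$ reaches $h\sqrt n/2$. WWC observed for their selection rule that the target sample limits what can be borrowed. The first entry of (3) is the corresponding limit for every method.

As an illustration of the asymptotic formula, take $n=150$, $d=100$, $r=20{,}000$ and $h=1$, which are close to the simulation settings of WWC. Then $n_{\rm eff}$ is about $1000$, and an infinite source would raise it only to about $1150$.

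## 5 Conclusion

We have determined how far the bias in mean-shift data fusion can be reduced when only the average shift is bounded. For shifts of either sign, the order (1) is optimal. For nonnegative shifts, consistency requires no relation between the target sample size and the dimension, and (3) gives the exact value of the source.

Our estimators are benchmarks and are not meant for routine use. They require $h$, normal covariates with known covariance, and a net whose size is exponential in $d$. We have not determined what is attainable in polynomial time. Nor have we determined whether choosing the responses sequentially helps when $r<N$.

## A Supplementary Material

We use Bernstein's inequality, the uniform deviation bound for VC classes, and Sudakov's inequality; see Vershynin (2018). The last states that $M$ points with pairwise distances at least $\delta$ satisfy $\mathbb E\max_ig^\top b_i\ge c\delta\sqrt{\log M}$.

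### A.1 Lemmas for the Proofs

Let $\Psi_\lambda(u)=\mathbb E\psi_\lambda(u+\varepsilon_e)$. By symmetry of the errors, this function is odd, and

$$\Psi_\lambda(u)=\int_0^u\mathbb P(|v+\varepsilon_e|<\lambda)\,dv. \tag{S.1}$$

In particular, it is nondecreasing and $|\Psi_\lambda(u)|\le|u|$.

**Lemma S.1.** *Under Assumption 1 and $\mathbb E|\gamma_e|\le h$, for every $u>0$, we have $\|\check\beta-\beta\|\le C\{h+\sqrt{(d+u)/r}\}$ with probability at least $1-e^{-u}$.*

*Proof.* Let $Z$ be the supremum over $(v,b)$ of the absolute difference between the average in Step 1 and its mean. We have $\psi_\lambda(z)=\frac12\int_{-\lambda}^\lambda\operatorname{sign}(z-t)\,dt$. The functions $\operatorname{sign}(v^\top x)\operatorname{sign}(y-x^\top b-t)$ form a class of VC dimension at most $Cd$. Hence $Z\le C\sqrt{(d+u)/r}$ with the stated probability.

Since $\psi_{4H}$ is 1-Lipschitz, removing the shifts changes each mean by at most $h$. The objective at $\beta$ is therefore at most $h+Z$.

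Now let $\delta=\|\beta-b\|\in(0,2H]$ and $v=(\beta-b)/\delta$. By (S.1) and Markov's inequality, $\Psi_{4H}(\delta)\ge\delta/2$. The unshifted mean is thus

$$\mathbb E\Psi_{4H}(\delta|g_1|)\ge(\delta/2)\,\mathbb P(|g_1|\ge1)\ge\delta/8.$$

The objective at $b$ is at least $\delta/8-h-Z$, so $\|\check\beta-\beta\|\le16(h+Z)$. ∎

Taking $u=m\ge1$, we fix $C_1$ so that $\mathbb P(\|\theta\|>C_1h)\le e^{-m}$. Integrating the tail gives $\mathbb E\|\theta\|^4\le Ch^4$ for $m\ge1$.

**Lemma S.2.** *Let $\mathcal C$ be a finite set within distance $C$ of $\beta$. Let $\hat b$ minimize over $\mathcal C$ the residual sum of squares of $n'$ fresh target observations. For $0<\eta\le1$, with probability at least $1-e^{-u}$,*

$$\|\hat b-\beta\|^2\le(1+\eta)\min_{b\in\mathcal C}\|b-\beta\|^2+\frac{C'(\log|\mathcal C|+u)}{\eta^2n'}.$$

*Proof.* Let $b^*$ attain the minimum, and put $\Delta^*=b^*-\beta$ and $\Delta=b-\beta$. Suppose $\|\Delta\|^2>(1+\eta)\|\Delta^*\|^2$. The difference of the squared residuals of $b$ and $b^*$ is

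$$x^\top(\Delta-\Delta^*)\,\{x^\top(\Delta+\Delta^*)-2\varepsilon\}.$$

It has mean at least $\eta\|\Delta\|^2/2$ and subexponential norm at most a constant times $\|\Delta\|$. By Bernstein's inequality, $b$ fits at least as well as $b^*$ with probability at most $\exp(-cn'\eta^2\|\Delta\|^2)$. A union bound completes the proof. ∎

**Lemma S.3.** *Let $\beta$ be random and $y_e=\mu_\beta(x_e)+\varepsilon_e$, with standard normal errors. Suppose that a fixed function $F$ satisfies $\mathbb E_\beta\{\mu_\beta(x)-F(x)\}^2\le\upsilon\|x\|^2/d$ for all $x$. Then the mutual information between $\beta$ and the data seen by any procedure is at most $I_{\rm tar}+5r\upsilon$, where $I_{\rm tar}$ is the information in the target sample.*

*Proof.* Since $u_+\le4e^{u/4}$ and $\mathbb Ee^{\|g\|^2/4}=2^{d/2}$, we have $\mathbb E(\|g\|^2-6d)_+\le4e^{-d}$. Hence

$$\mathbb E\sum_{e\in\mathcal S}\|x_e\|^2\le6dr+4Ne^{-d}\le10dr.$$

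The external covariates and $\mathcal S$ are independent of $\beta$. Given them, the information in the responses is at most their mean Kullback–Leibler divergence from responses with mean $F$. Its expectation is

$$\tfrac12\,\mathbb E\sum_{e\in\mathcal S}\{\mu_\beta(x_e)-F(x_e)\}^2\le5r\upsilon.$$

The two samples are independent given $\beta$, so their joint information is at most the sum of the two. ∎

### A.2 Mathematical Details of Section 3

#### A.2.1 Proof of Proposition 1

Write $\psi=\psi_{\ell^2}$ and $\Psi=\Psi_{\ell^2}$. We take $m_0$ large enough for each inequality below.

*A pathwise bound.* Abbreviate $\phi_{ie}=\phi_i\{x_e,f_e(x_e)\}$ and $\psi_e=\psi\{y_e-f_e(x_e)\}$. Each update factor lies in $[1/2,3/2]$. By the choice of $f_e$, the total weight stays equal to $|\mathcal N|+1$, which is at most $(1+2C_1\ell^2)^d+1\le e^{d\ell}$. Every single weight obeys the same bound.

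We now use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, together with $\phi_{ie}^2\psi_e^2\le\ell^4|\phi_{ie}|$ and $r_2\ge r/3$. For every $i$, this gives

$$\frac1{r_2}\sum_e\big(\phi_{ie}\psi_e-\kappa|\phi_{ie}|\big)\le\frac{d\ell^5}{\kappa r_2}\le\frac{3\kappa\ell^7}m. \tag{S.2}$$

*Two preliminary estimates.* By (S.1) and Markov's inequality, $|\Psi(u)-u|\le2H|u|/\ell^2$ for $|u|\le\ell^2/2$. Thus

$$\Psi(3\kappa)\ge2\kappa,\qquad|\Psi(u)-u|\le4H\kappa\quad\text{for }|u|\le2\Lambda. \tag{S.3}$$

Let $b\in\mathcal N$ be nearest to $\theta$, and let

$$G=\{x:\ |x^\top\theta|\le\Lambda/2,\ |x^\top(\theta-b)|\le\kappa\}.$$

Then $\mathbb P(g\notin G)\le4e^{-c\ell^2}$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[2\Lambda+2|g^\top\theta|;\ g\notin G\big]\le\kappa/m. \tag{S.4}$$

*The bound on $V(\theta)$.* Condition on the past and on $x_e=x$. Since $\gamma_e\ge0$, the mean of $\psi_e$ is at least $\Psi\{x^\top\theta-f_e(x)\}$. If $x\in G$ and $\phi_{be}>0$, then $x^\top\theta-f_e(x)\ge3\kappa$, so this mean is at least $2\kappa$. Outside $G$ it is at least $-\Lambda-|x^\top\theta|$. By (S.4),

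$$\mathbb E(\phi_{be}\psi_e-\kappa\phi_{be})\ge\kappa\,\mathbb E\phi_{be}-\kappa/m.$$

With (S.2), we obtain $r_2^{-1}\sum_e\mathbb E\phi_{be}\le4\ell^7/m$.

If $x\in G$ and $x^\top\theta-f_e(x)\ge6\kappa$, then $\phi_b\{x,f_e(x)\}=1$. Therefore, for all $x$,

$$\{x^\top\theta-f_e(x)-6\kappa\}_+\le2\Lambda\,\phi_b\{x,f_e(x)\}+(\Lambda+|x^\top\theta|)1\{x\notin G\}.$$

The covariate $x_e$ is independent of $f_e$. Averaging over $e$ and using convexity gives $\mathbb EV(\theta)\le9h\ell^8/m$. By Markov's inequality, the second part of (2) fails with probability at most $9\ell^{-3}$.

*The bound on the mean.* Put $X_e=\phi_{*e}\psi_e=\chi\{f_e(x_e)+\Lambda\}\,\psi\{f_e(x_e)-y_e\}$. By (S.2), $r_2^{-1}\sum_eX_e\le2\kappa$. Since $\psi$ is 1-Lipschitz,

$$\mathbb E(X_e\mid\text{past})\ge\mathbb E_g\big[\chi\{f_e(g)+\Lambda\}\,\Psi\{f_e(g)-g^\top\theta\}\big]-h.$$

On $G$, the factor $\chi$ is less than one only where $f_e(g)<g^\top\theta$, and $\Psi$ is nonpositive there. By (S.3), the integrand on $G$ is thus at least $f_e(g)-g^\top\theta-4H\kappa$. Using (S.4) outside $G$, we get

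$$\mathbb E(X_e\mid\text{past})\ge\mathbb E_gf_e(g)-h-(4H+1)\kappa.$$

Since $|X_e|\le\ell^2$, the Azuma–Hoeffding inequality applies. The average of these conditional means exceeds $3\kappa$ with probability at most $\exp(-cm/\ell^6)\le\ell^{-3}$. Outside that event, $\mathbb E_g\hat f\le h+(4H+10)\kappa$. ∎

#### A.2.2 Proof of the upper bounds in Theorem 1

**Lemma S.4.** *Under Assumptions 1 and 2, let $m\ge m_0$ and $n_1h^2\ge1$. There is an event $\mathcal E$, determined by the data used in Algorithm 1, on which (2) holds, $\tilde\theta\in K$, and $\|\tilde\beta-\beta\|\le C_3h/\sqrt a$. Moreover,*

$$\mathbb E\big[h^2+\|\theta\|^2;\ \mathcal E^c\big]\le Ch^2(\ell^{-3}+e^{-a}).$$

*Proof.* Suppose that $\|\theta\|\le C_1h$ and that (2) holds, so that $\theta\in K$. Let $M=\lceil e^a\rceil\le m/\ell^{11}$. Any $b_1,\dots,b_M\in K$ satisfy

$$\mathbb E_g\max_ig^\top b_i\le\mathbb E_g\hat f+\sum_iV(b_i)\le3h.$$

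By Sudakov's inequality, these points cannot be $(C_2h/\sqrt a)$-separated if $C_2$ is large. The set searched in Step 5 therefore has at most $e^a$ points. By maximality, one of them is within $C_2h/\sqrt a$ of $\theta$.

Apply Lemma S.2 with $\eta=1$ and $u=a$, and note that $a/n_1\le h^2/a$. The error bound follows, except with probability $e^{-a}$.

The event $\|\theta\|>C_1h$ contributes at most $Ch^2e^{-m/2}$ to the stated expectation, by the Cauchy–Schwarz inequality. The other two failures contribute at most $Ch^2(10\ell^{-3}+e^{-a})$. ∎

Three estimators work for shifts of either sign. The zero estimator has risk at most $H^2$. The estimator $n^{-1}\sum_tx_ty_t$ has risk at most $Cd/n$. By Lemma S.1, $\check\beta$ has risk at most $C(h^2+d/r)$. The best of the three gives the upper bound on $\mathcal R^\pm$.

For $\mathcal R^+$, first suppose $m<m_0$ or $nh^2<1$. The third entry of the minimum is then at least $ch^2$, and the same estimators suffice. Otherwise take $n_1=n$. Since $\|\tilde\beta-\check\beta\|\le C_1h$, Lemma S.4 gives

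$$\mathbb E\|\tilde\beta-\beta\|^2\le Ch^2/a\le C\big(h/\sqrt n+2h^2/\ell\big).$$

Together with the first three estimators, this proves the upper bound. ∎

#### A.2.3 Proof of the lower bounds in Theorem 1

Take standard normal external errors. Let the first $d'$ coordinates of $\beta$ be independent and uniform on $\{\pm\alpha\}$, and let the others be zero. Put $\delta^2=\|\beta\|^2=d'\alpha^2$. Comparison with $\beta=0$ gives $I_{\rm tar}\le n\delta^2/2$.

Let $I$ be the total information in the data. Pinsker's inequality and the independence of the coordinates give $\mathbb E\|\mathbb E(\beta\mid\text{data})\|^2\le2\alpha^2I$. The Bayes risk is therefore at least

$$\delta^2(1-2I/d'). \tag{S.5}$$

We use four constructions, and in each of them $\delta\le H$.

*(a) No shifts.* Take $d'=d$ and $\delta^2=\min[1,d/\{20(n+r)\}]$. Lemma S.3 with $F=0$ gives $I\le5(n+r)\delta^2$. The risk is at least $\delta^2/2$.

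*(b) Shifts of either sign.* Take $d'=d$, $\delta^2=\min\{h^2,d/(2n)\}$ and $\gamma=-x^\top\beta$. Then $\mathbb E|\gamma|\le h$, and the external data do not depend on $\beta$. The risk is at least $\delta^2/2$. With (a), this proves the bound on $\mathcal R^\pm$.

*(c) A common regression function.* Take $\alpha=\min\{h,(2n)^{-1/2}\}$, $d'=\min(d,\lfloor h/\alpha\rfloor)$ and

$$\gamma=\alpha\sum_{j\le d'}|x^{(j)}|-x^\top\beta,$$

where $x^{(j)}$ is the $j$th coordinate. Then $\gamma\ge0$ and $\mathbb E\gamma\le d'\alpha\le h$. The external data again do not depend on $\beta$. The risk is at least

$$d'\alpha^2/2\ge c\min(d/n,\ h^2,\ h/\sqrt n).$$

*(d) Information only in the tails.* Take $d'=d$ and

$$z=7+\sqrt{2\log(e+m)},\qquad\delta=\min\Big\{\frac h{z+1},\sqrt{\frac d{2n}}\Big\},\qquad F(x)=\frac{z\delta\|x\|}{\sqrt d}.$$

Let $\gamma=\{F(x)-x^\top\beta\}_+$, so that $\mathbb E\gamma\le(z+1)\delta\le h$. Then $\mu_\beta(x)-F(x)=\{x^\top\beta-F(x)\}_+$. By Hoeffding's inequality, Lemma S.3 applies with

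$$\upsilon=\delta^2\int_0^\infty2u\,e^{-(z+u)^2/2}\,du\le2\delta^2/m.$$

Hence $2I/d\le1/2+20/(z+1)^2\le3/4$. The risk is at least

$$\delta^2/4\ge c\min\{d/n,\ h^2/\log(e+m)\}.$$

Constructions (a), (c) and (d) satisfy Assumption 2, and together they prove the bound on $\mathcal R^+$. ∎

### A.3 Mathematical Details of Section 4

Write $R=d/(n+n_{\rm eff})$. The constraints defining $q_*$ give

$$dq_*\le\min(h\sqrt n,\ 2\ell). \tag{S.6}$$

One of them is an equality, so either $dq_*=h\sqrt{n(1-q_*)}$ or $q_*=1-e^{-2\ell/d}$. In both cases $dq_*\to\infty$. Consequently $n_{\rm eff}/d=dq_*/h^2\to\infty$. Also, by (S.6), $nR\ge\min(d,h\sqrt n)/2\to\infty$.

Below, $\eta$ is fixed, and all remainders are uniform over the model.

#### A.3.1 Proof of the upper bound in Theorem 2

The functions $T(\cdot)$ and $J(\cdot)$ are convex and vanish at zero. The parameters of Algorithm 2 therefore satisfy $T\le(1-\eta)n\le n_2$ and $J\le(1-\eta)\ell$. Also $J\ge(1-\eta)dq_*/2\to\infty$.

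We first analyze Steps 3 and 4 in a Gaussian model.

**Lemma S.5.** *Let $Y_s=s\vartheta+B_s$, where $B$ is a standard Brownian motion in $\mathbb R^d$. Let $f$ be the sum of a bounded measurable function and a Lipschitz function, with*

$$\mathbb Ef(g)\le(1+\eta/3)h,\qquad\mathbb E\{g^\top\vartheta-f(g)\}_+\le2h\ell^{11}/m.$$

*Then $\min_j\|\hat\vartheta_j-\vartheta\|^2\le\{(1+\eta)^2+o_P(1)\}\,d/(\nu+n_2)$.*

*Proof.* On $[0,s_{k-1}]$, the gradient and Hessian of $p$ are bounded. The equation for $U$ thus has a unique strong solution, and $b_s$ is bounded. Define

$$A_s=\int_0^s\|\vartheta-b_v\|^2dv,\qquad Z_s=\int_0^s(\vartheta-b_v)^\top dB_v,\qquad D_s=p(s,U_s)-\vartheta^\top U_s.$$

Let $\tau$ be the first time at which $A_s=2(1+\eta)J$, or $s_{k-1}$ if this level is not reached by then.

*Step 1: a weighted error identity.* The function $p$ solves $\partial_sp+\omega^2\Delta_zp/2=0$. Itô's formula gives $dD=-\omega(dA+dZ)$, so

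$$\int_0^\tau\omega\,dA=D_0-D_\tau-\int_0^\tau\omega\,dZ. \tag{S.7}$$

By (4), we have $D_0=h\,\mathbb Ef(g)\le(1+\eta/3)h^2$ and $2J\omega(0)\le h^2/\eta$. The last term of (S.7) has second moment at most $4J\omega(0)^2\le h^4/(\eta^2J)=o(h^4)$.

*Step 2: the negative part of $D_\tau$ is small.* By Girsanov's theorem, $Y_s-\int_0^sb_v\,dv$ is a Brownian motion under a measure $\mathbb Q$ for which $d\mathbb P/d\mathbb Q=\exp(Z_s+A_s/2)$ at time $s$. Put $\xi(z)=\{z^\top\vartheta-f(z)\}_+$. Then

$$(D_s)_-\le h\,\mathbb E_g\,\xi\{(U_s+\sigma_sg)/h\}.$$

The right side is a $\mathbb Q$-martingale with initial value $h\,\mathbb E\xi(g)$. Optional stopping gives $\mathbb E_{\mathbb Q}(D_\tau)_-\le2h^2\ell^{11}/m$.

Since $A_\tau/2\le(1-\eta^2)\ell$, the density $d\mathbb P/d\mathbb Q$ at time $\tau$ is at most $m^{1-\eta^2/2}$ on the event $Z_\tau\le\eta^2\ell/2$. Therefore

$$\mathbb E\big[(D_\tau)_-;\ Z_\tau\le\eta^2\ell/2\big]\le2h^2\ell^{11}m^{-\eta^2/2}=o(h^2).$$

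By Chebyshev's inequality, the complementary event has probability at most $8/(\eta^4\ell)$. Returning to (S.7), we obtain

$$\int_0^\tau\omega\,dA\le\{1+\eta/3+o_P(1)\}h^2. \tag{S.8}$$

*Step 3: some cell has a small error.* Suppose that $A$ increases by more than $2(1+\eta)J/k$ on each of the first $k-1$ cells. Then

$$A_{s\wedge\tau}\ge(1+\eta)\Big(\int_0^s\omega-\frac{2J}k\Big)\qquad\text{for all }0\le s\le T.$$

As $\omega$ is decreasing, integration by parts and (4) give

$$\begin{aligned}\int_0^\tau\omega\,dA&=\omega(T)A_\tau+\int_0^T|\omega'(s)|\,A_{s\wedge\tau}\,ds\\&\ge(1+\eta)\Big\{h^2-\frac{2J\omega(0)}k\Big\}\ge(1+\eta)\Big(1-\frac\eta4\Big)h^2\ge\Big(1+\frac\eta2\Big)h^2.\end{aligned}$$

By (S.8), this has probability tending to zero. With probability tending to one, some cell $j<k$ therefore has increment at most $(1+\eta)\int_{s_{j-1}}^{s_j}\omega$. For this cell, Jensen's inequality gives

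$$\|\bar b_j-\vartheta\|^2\le(1+\eta)\,\omega(s_{j-1})\le(1+\eta)^2\omega(s_j). \tag{S.9}$$

Here we used $\omega(s_{j-1})/\omega(s_j)=(1-q)^{-1/k}\le\eta^{-1/k}\le1+\eta$.

*Step 4: the remaining observations.* For each $j$,

$$(\nu+n_2)(\hat\vartheta_j-\vartheta)=(\nu+s_j)(\bar b_j-\vartheta)+(B_{n_2}-B_{s_j}).$$

The two terms are independent. On the event (S.9), the first has squared norm at most $(1+\eta)^2d(\nu+s_j)$. The second has squared norm $\{1+o_P(1)\}d(n_2-s_j)$. Their inner product on that event is $O_P\{\sqrt d\,(\nu+n_2)\}$. Since $d\to\infty$ and $k$ is fixed, the lemma follows. ∎

We now prove the upper bound. If $n_{\rm eff}<\eta n$, then $n/d\to\infty$. The least-squares risk is $d/(n-d-1)\le\{1+\eta+o(1)\}R$.

Otherwise, (S.6) shows that $a$ is at least a constant multiple of $dq_*$. Hence $a\to\infty$, $\varrho\to0$, and $\varrho^2=O(d/n_{\rm eff})=O(R)$. The final estimator is always within $Ch$ of $\check\beta$. By Lemma S.4, the event $\mathcal E^c$ contributes $o(h^2/a)=o(R)$ to the risk. On $\mathcal E$, the loss is at most $4\varrho^2=O(R)$, so it suffices to bound it in probability.

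Condition on the data used in Algorithm 1, on the event $\mathcal E$. Put $\Delta=\beta-\tilde\beta=\theta-\tilde\theta$. Given the residuals $w$, normal conditioning shows that

$$\frac{Y_{n_2}}{\sqrt{n_2}}\sim N\Big(\sqrt{n_2}\,\vartheta,\ I_d-\frac{\Delta\Delta^\top}{1+\|\Delta\|^2}\Big),\qquad\vartheta=\zeta\Delta,\qquad\zeta=\frac{\|w\|}{\sqrt{n_2}\,(1+\|\Delta\|^2)}.$$

Since $\|\Delta\|\le\varrho\to0$, we have $\zeta\to1$ in probability. The covariance differs from $I_d$ in one direction only, and by $o(1)$. The conditional law of the path $Y$ is therefore within $o(1)$ in total variation of the law in Lemma S.5.

Next we check the conditions on $f$. It differs from a Lipschitz function by a bounded one. Since $\tilde\theta\in K$, (2) gives, eventually,

$$\mathbb E_gf=(1+\eta/4)\{\mathbb E_g\hat f+V(\tilde\theta)\}\le(1+\eta/3)h.$$

If $\zeta\le1+\eta/4$, then $f(g)\ge\zeta\{\hat f(g)-g^\top\tilde\theta\}$. Thus

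$$\mathbb E_g\{g^\top\vartheta-f(g)\}_+\le\zeta V(\theta)\le2h\ell^{11}/m.$$

Lemma S.5 now applies. Since $\|\vartheta-\Delta\|=o_P(\sqrt R)$ and $\nu+n_2\ge(1-\eta)(n_{\rm eff}+n)$, it gives

$$\min_j\|\hat\vartheta_j-\Delta\|^2\le\Big\{\frac{(1+\eta)^2}{1-\eta}+o_P(1)\Big\}R.$$

The projection in Step 5 does not increase these distances. By Lemma S.2, the final selection multiplies the bound by $1+\eta$ and adds $O_P(1/n)=o_P(R)$. This proves the claim about Algorithm 2. Letting $\eta\downarrow0$ gives $\limsup\mathcal R^+/R\le1$. ∎

#### A.3.2 Proof of the lower bound in Theorem 2

Take standard normal external errors, and write $J_*=J(q_*)$. Put

$$\nu'=(1+\eta)n_{\rm eff}+\eta n,\qquad\delta^2=\frac d{\nu'},\qquad\rho^2=\frac d{(1+\eta/2)n_{\rm eff}}.$$

We use the prior $\beta\sim N(0,I_d/\nu')$. Then $\mathbb P(\|\beta\|\le\rho)\to1$, and $\rho^2\le h^2/(dq_*)=o(h^2)$.

*Reduction to a Bayes risk.* We shall specify shifts for which Assumptions 1 and 2 hold with prior probability tending to one, and for which the Bayes risk is at least

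$$\frac d{n+\nu'}-o(\delta^2). \tag{S.10}$$

To see that this suffices, project any estimator onto the ball of radius $2\delta$. This does not increase its loss when $\|\beta\|\le2\delta$. The event that $\|\beta\|>2\delta$ or that an assumption fails contributes $o(\delta^2)$ to its Bayes risk, because $\mathbb E\|\beta\|^4\le3\delta^4$.

Since $\delta^2\le(1+1/\eta)\,d/(n+\nu')$ and $d/(n+\nu')=R/(1+\eta)$, (S.10) gives $\mathcal R^+\ge\{1-o(1)\}R/(1+\eta)$. We may then let $\eta\downarrow0$.

*A spherical estimate.* Define

$$F_0(x)=\rho\sqrt{q_*}\,\|x\|,\qquad\xi_b(x)=\{x^\top b-F_0(x)\}_+\,1\{\|b\|\le\rho\}.$$

Then $\mathbb EF_0(g)\le\rho\sqrt{dq_*}=h/\sqrt{1+\eta/2}$.

A coordinate $u$ of a uniform unit vector has density at most $\sqrt d\,(1-u^2)^{(d-3)/2}$. For $z=\sqrt{q_*}$, we use the bound $1-(z+v)^2\le(1-z^2)\exp\{-2zv/(1-z^2)\}$ and integrate over $v\ge0$. This gives

$$\mathbb E(u-z)_+^2\le\frac{2\sqrt d\,(1-z^2)^{(d+3)/2}}{(d-3)^3z^3}\le\frac{e^{-J_*}}d,$$

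where the last step holds once $dq_*\ge7$. By rotation invariance of the prior,

$$\mathbb E_\beta\,\xi_\beta(x)^2\le\rho^2e^{-J_*}\|x\|^2/d. \tag{S.11}$$

There are two cases, according to which constraint on $q_*$ is an equality.

*Case 1: $J_*=\ell$.* Let the external regression function be $\mu_\beta=F_0+\xi_\beta$. If $\|\beta\|\le\rho$, the shift $\mu_\beta(x)-x^\top\beta$ is nonnegative. Its mean is at most $\mathbb EF_0+\rho$, which is eventually at most $h$.

Let $X$ be the target design matrix. By Jensen's inequality,

$$I_{\rm tar}=\tfrac12\,\mathbb E\log\det(I_d+X^\top X/\nu')\le\tfrac d2\log(1+n/\nu').$$

By (S.11) and Lemma S.3, the external data add at most $5r\rho^2/m=5d\rho^2/h^2=o(d)$ to the total information $I$. The Gaussian rate–distortion bound states that the Bayes risk is at least $\delta^2e^{-2I/d}$. This gives (S.10).

*Case 2: $T(q_*)=n$.* Here $J_*=\frac d2\log(1+n/n_{\rm eff})$. Draw $M=\lfloor e^{J_*}\rfloor$ independent vectors $\Theta=(b_1,\dots,b_M)$ from the prior, and choose $\beta$ uniformly among them. Let the external regression function be $F=F_0+\max_i\xi_{b_i}$.

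The shift $F(x)-x^\top\beta$ is nonnegative if $\|\beta\|\le\rho$. By (S.11),

$$\mathbb E\max_i\xi_{b_i}(g)\le(M\rho^2e^{-J_*})^{1/2}\le\rho=o(h).$$

Hence the mean shift is at most $h$ with probability tending to one.

The external data depend on $\beta$ only through $\Theta$. The Bayes risk is therefore at least that of $\bar\beta_\Theta=\mathbb E(\beta\mid\mathcal D,\Theta)$, where $\mathcal D$ is the target sample. With $\bar\beta=\mathbb E(\beta\mid\mathcal D)$, this risk equals

$$\mathbb E\operatorname{tr}(\nu'I_d+X^\top X)^{-1}-\mathbb E\|\bar\beta_\Theta-\bar\beta\|^2.$$

The first term is at least $d/(n+\nu')$ by Jensen's inequality. Both posterior means have fourth moment at most $3\delta^4$. It therefore remains to show that $\|\bar\beta_\Theta-\bar\beta\|=o_P(\delta)$. We use the truncation argument for importance sampling of Chatterjee and Diaconis (2018).

By symmetry, assume $\beta=b_1$. Let $L_i$ be the likelihood of $\mathcal D$ at $b_i$ divided by its marginal density. Then $\bar\beta_\Theta=\sum_iL_ib_i/\sum_iL_i$.

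Given $X$, diagonalize $X^\top X$ and call its eigenvalues $\lambda_j$. Then $\log L_1$ is a sum of independent terms with means $\frac12\log(1+\lambda_j/\nu')$ and variances $\lambda_j/(\nu'+\lambda_j)$. Its variance is thus at most twice its mean. Its mean is at most

$$\tfrac d2\log\{1+\|X\|_F^2/(d\nu')\},$$

and $\|X\|_F^2/(nd)\to1$ in probability. Moreover,

$$\sup_{v>0}\frac{\log\{1+v/(1+\eta+\eta v)\}}{\log(1+v)}<1,$$

because the ratio is continuous, is less than one, and has limits $1/(1+\eta)$ and $0$ at the two ends. Take $v=n/n_{\rm eff}$ and recall that $J_*\to\infty$. By Chebyshev's inequality, there is $c_\eta>0$ such that $L_*=e^{(1-c_\eta)J_*}$ satisfies $\mathbb P(L_1>L_*)\to0$. Note that $L_*=o(M)$.

Put $z_i=(1,b_i/\delta)\in\mathbb R^{d+1}$, so that $\mathbb E\|z_1\|^2=2$. Given $\mathcal D$, the vectors $L_iz_i$ with $i\ge2$ are i.i.d. with mean $(1,\bar\beta/\delta)$. Also $\mathbb E\{L_2\varphi(b_2,\mathcal D)\}=\mathbb E\varphi(b_1,\mathcal D)$ for every nonnegative $\varphi$. Splitting each term according to whether $L_i>L_*$ gives

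$$\mathbb E\Big\|\frac1{M-1}\sum_{i\ge2}L_iz_i-(1,\bar\beta/\delta)\Big\|\le2\sqrt{2\,\mathbb P(L_1>L_*)}+\sqrt{\frac{2L_*}{M-1}}\longrightarrow0.$$

Finally, $L_1z_1/M=o_P(1)$ and $\|\bar\beta\|=O_P(\delta)$. Dividing the last $d$ coordinates of $\sum_iL_iz_i$ by the first gives $\|\bar\beta_\Theta-\bar\beta\|=o_P(\delta)$. This proves (S.10) and completes the proof of Theorem 2. ∎

#### A.3.3 Proof of Corollary 1

The added condition implies $h\sqrt n=o(d)$, so $q_*\to0$ by (S.6). Since one of the constraints on $q_*$ is an equality, $dq_*\sim\min(h\sqrt n,2\ell)$. Hence

$$\frac d{n_{\rm eff}}=\frac{h^2}{dq_*}\sim\max\Big\{\frac h{\sqrt n},\frac{h^2}{2\ell}\Big\}=o\Big(\frac dn\Big).$$

Thus $n=o(n_{\rm eff})$, and Theorem 2 gives the result. ∎
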